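# Sliced Wasserstein Barycenters of Discrete Distributions Need Not Be Discrete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the sliced Wasserstein barycenter (SWB) of finitely supported distributions can be unique and have no atoms. Two marginals with three atoms each are enough, in every dimension $d\ge 2$. The example is an instance of an arithmetic dichotomy, which we establish for an open set of planar two-point marginals and, almost surely, for a class of random ones. If one of the masses is irrational, the SWB is unique and atomless. If all masses are rational, the smallest support of an SWB has exactly as many points as their least common denominator. As a consequence, planar samples of sizes $n_1,\ldots,n_K$ can force $n_1\cdots n_K$ support points, whereas a Wasserstein barycenter never needs more than $n_1+\cdots+n_K$. Equal sample sizes do not restore discreteness, even for samples of size three. We also show that a unique SWB can violate any prescribed modulus of stability. The proofs identify the barycenter with an invariant measure of a group of circle rotations.

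*Keywords:* Optimal Transport, Distribution-Distribution Regression, Free-Support Approximation, Aubry–Mather Theory

## 1 Introduction

We determine the support size of the sliced Wasserstein barycenter (SWB) for a class of discrete marginals, and find that it depends on the arithmetic of their masses. The simplest instance consists of the two distributions

$$
t\,\delta_{-e_1}+(1-2t)\,\delta_0+t\,\delta_{e_1},\qquad t\,\delta_{-e_2}+(1-2t)\,\delta_0+t\,\delta_{e_2},
$$

with $t$ slightly below $1/2$. If $t=p/q$ in lowest terms, their smallest barycenter has exactly $q$ points. If $t$ is irrational, they have exactly one barycenter, and it has no atoms.

The ordinary Wasserstein barycenter (Agueh and Carlier, 2011) behaves very differently. Marginals with $n_1,\ldots,n_K$ atoms always have a Wasserstein barycenter with at most $\sum_k n_k-K+1$ atoms (Anderes et al., 2016), and in fixed dimension one can be computed in polynomial time (Altschuler and Boix-Adserà, 2021). This sparsity theorem is the reason why optimizing over finitely many weighted points loses nothing. SWBs have been computed by moving finitely many points since their introduction (Rabin et al., 2012; Bonneel et al., 2015). Our results show that they satisfy no sparsity theorem: no function of $n_1,\ldots,n_K$ and the dimension bounds the number of atoms needed.

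The question is motivated by the multiple distribution-distribution regression (MDDR) model of Nguyen, Ni and Mueller (2026). Its fitted distribution is an SWB of push-forwards of several predictors. The predictors may be discrete, may have lower dimension than the response, and are observed in samples of different sizes. Those authors assume that the SWB is unique, assume that it is stable in order to obtain rates, and approximate it by an empirical distribution. We study the smallest case with these features: binary predictors, linear regression functions and a bivariate response.

Earlier work on SWBs includes existence (Kitagawa and Takatsu, 2023) and statistical bounds under a constraint on the number of atoms (Portales et al., 2025). Tanguy et al. (2023), Vauthier et al. (2025) and Vauthier (2026) study the sliced Wasserstein loss as a function of a point cloud. The closest work is that of Díaz Martín and Murphy (2026). They give a sufficient condition for global optimality, prove that SWBs of Gaussians are Gaussian, and exhibit a two-point SWB outside the convex hull of its marginals. To our knowledge, it was not known whether finitely supported marginals always have a finitely supported SWB.

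The mechanism is as follows. A marginal with masses $t$ and $1-t$ forces the barycenter to put mass exactly $t$ in a half-plane, for almost every normal direction in a half-circle. We show that the barycenter lies on a ring. As the half-plane turns, an atom can leave it only when another atom of the same mass enters. If the ring is parametrized by mass, the set of atoms is therefore invariant under rotation by $t$.

This parametrization is the hull function of Aubry–Mather theory (Mather, 1982; Aubry and Le Daeron, 1983), and our ordering lemma plays the role of Aubry's crossing lemma. The passage from partial to full rotations is in the spirit of Fine and Wilf (1965). Friesecke (2019) describes a different link between multi-marginal transport and the Frenkel–Kontorova model. We borrow these ideas, but the proofs use no theorem from those papers.

Section 2 recalls the definitions. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the supplementary material.

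For notation, $|x|$ is the Euclidean norm, $B_r=\{x:|x|\le r\}$, and $z_+=\max(z,0)$. We write $f\sharp G$ for a push-forward, $\theta\sharp G$ for the law of $\theta\cdot X$ when $X\sim G$, and $Q_\mu$ for the quantile function of $\mu$. The set of distributions with finite second moment is $\mathcal P_2(\mathbb R^d)$.

## 2 Background

Let $\theta$ be uniform on the unit sphere. The sliced Wasserstein distance of order two is given by

$$
\mathrm{SW}_2^2(G,F)=\mathbb E_\theta\int_0^1|Q_{\theta\sharp G}(u)-Q_{\theta\sharp F}(u)|^2\,du .
$$

Given marginals $F_1,\ldots,F_K$ and positive weights $\lambda_k$ with sum one, a *barycenter* is a minimizer over $\mathcal P_2(\mathbb R^d)$ of

$$
J(G)=\sum_{k=1}^K\lambda_k\,\mathrm{SW}_2^2(G,F_k).
$$

The functional $J$ is convex under mixtures, so the barycenters form a convex set.

In MDDR, $F_k$ is the push-forward of the $k$th predictor under a regression function $f_k$. For a Bernoulli predictor with frequency $t_k$ and $f_k(x)=A_kx+b_k$, this gives

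$$
F_k=(1-t_k)\,\delta_{b_k}+t_k\,\delta_{b_k+A_k},\qquad A_k,b_k\in\mathbb R^2,\quad A_k\neq0 . \tag{1}
$$

Relabeling the two values, we may take $t_k\le 1/2$. We put $v_k=\lambda_kA_k$.

## 3 Sliced Wasserstein Barycenters of Discrete Distributions

### 3.1 The Arithmetic Dichotomy

We say that the *arithmetic dichotomy* holds for a barycenter problem with frequencies $t_1,\ldots,t_K$ if the following statements are true.

1. If some $t_k$ is irrational, then the barycenter is unique and has no atoms.
2. If all $t_k$ are rational, with least common denominator $q$, then every atom of every barycenter has mass at most $1/q$, and some barycenter is uniform on $q$ distinct points.

In the second case, the minimal support size is exactly $q$.

**Theorem 1.** *Consider the marginals (1).*

*(a) Fix an irrational $t_0\in(0.499,0.5)$ and unit vectors $z_1,z_2,z_3$ at mutual angles $2\pi/3$. There is $\epsilon>0$, independent of $K$, with the following property. Suppose that $|t_k-t_0|<\epsilon$ for all $k$, and that the indices can be split into groups $\mathcal K_1,\mathcal K_2,\mathcal K_3$ such that, for each $j$,*

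$$
\Big|\frac{v_k}{|v_k|}-z_j\Big|<\epsilon\quad(k\in\mathcal K_j),\qquad \Big|\sum_{k\in\mathcal K_j}|v_k|-1\Big|<\epsilon .
$$

*Then the arithmetic dichotomy holds.*

*(b) Let $t_1,t_2,\ldots\in[3/8,1/2)$ be a sequence whose empirical distribution converges to a law with infinite support. Let $A_1,A_2,\ldots$ be i.i.d., nonzero and rotation invariant, with finite second moment, and let $\lambda_k=1/K$. Almost surely, the arithmetic dichotomy holds for all sufficiently large $K$.*

For each $K\ge3$, part (a) describes a nonempty open set of frequencies, locations and weights. For Lebesgue-almost every point of this set, the barycenter is unique and atomless. For $K=3$, the same marginals have a Wasserstein barycenter with at most four atoms.

Part (b) shows that no special geometry is needed. For example, it applies to Gaussian $A_k$ and independent frequencies drawn uniformly from $[3/8,1/2)$, and then the barycenter is almost surely atomless for large $K$.

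The dichotomy also occurs for two marginals.

**Theorem 2.** *Let $t\in[0.499,0.5)$ and $F_{k,t}=t\,\delta_{-e_k}+(1-2t)\,\delta_0+t\,\delta_{e_k}$ for $k=1,2$, with equal weights. Then the arithmetic dichotomy holds with the single frequency $t$.*

Both theorems are proved in Supplementary Material A.4.

### 3.2 Empirical Marginals

Empirical frequencies are rational, and their denominators come from the sample sizes. An *$n$-point cloud* is a distribution $n^{-1}\sum_{i\le n}\delta_{x_i}$, where repeated points are allowed.

**Corollary 3.** *There is an absolute constant $n_0$ with the following property. Let $K\ge3$ and let $n_1,\ldots,n_K>n_0$ be distinct primes. For a nonempty open set of planar clouds of these sizes, with equal weights, every barycenter has at least $n_1\cdots n_K$ support points.*

Take all primes between $n_0$ and a growing bound, and put $N=\sum_kn_k$. By the prime number theorem, the required number of points is

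$$
\exp\{(1+o(1))\sqrt{N\log N}\}.
$$

Thus, even in the plane, the atoms of an exact SWB cannot in general be listed in time polynomial in the total sample size.

When all clouds have the same size $n$, it is customary to look for a barycenter that is again an $n$-point cloud. For $n=2$ one always exists (Supplementary Material A.1). For every larger $n$, even a discrete barycenter may fail to exist.

**Theorem 4.** *For every $n\ge3$ there are finitely many planar $n$-point clouds, and weights, whose barycenter is unique and consists of one atom and an atomless part of mass greater than $8/(3n)$. For $n=3$ the clouds can be equilateral triangles. For every $M$, all clouds sufficiently close to these have no barycenter with at most $M$ support points.*

The proofs are in Supplementary Material A.5.

### 3.3 Stability and Higher Dimensions

For $p=2$, the sample complexity bound of Nguyen, Ni and Mueller (2026, Theorem 1) assumes that

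$$
\mathrm{SW}_2^2(\bar F,\bar F')\le\kappa\sum_k\lambda_k\,\mathrm{SW}_2(F_k,F_k'), \tag{2}
$$

where $\bar F$ is the barycenter of the $F_k$ and $\bar F'$ is any barycenter of any other marginals $F_k'$. Uniqueness does not imply (2), nor any weaker estimate of the same kind.

**Corollary 5.** *Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(0+)=0$. For a dense set of irrational $t\in(0.499,0.5)$, the unique barycenter $\bar F_t$ of Theorem 2 has the following property. There are $t_j\to t$ and barycenters $G_j$ of $F_{1,t_j},F_{2,t_j}$ such that*

$$
\mathrm{SW}_2(\bar F_t,G_j)>j\,\omega\big(\max_k\mathrm{SW}_2(F_{k,t},F_{k,t_j})\big)\qquad\text{for all }j .
$$

The choice $\omega(z)=\sqrt z$ shows that (2) can fail for every $\kappa$. All barycenters in Theorem 2 lie in $B_1$. Restricting the minimization to a ball that contains the marginals, as those authors do, therefore changes nothing.

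Finally, the examples persist in every dimension.

**Proposition 6.** *Let finitely supported marginals lie in a plane of $\mathbb R^d$. Their barycenters in $\mathbb R^d$ are exactly their barycenters computed within that plane.*

These two statements are proved in Supplementary Material A.6.

## 4 Conclusion

The SWB of discrete marginals is in general an infinite-dimensional object. In the regimes studied here, its minimal support size is the order of the subgroup of $\mathbb R/\mathbb Z$ generated by the masses. For MDDR, this means that binary predictors and linear regression functions can produce an atomless fitted distribution, and that the arithmetic of the sample sizes can determine the complexity of the plug-in fit.

The results concern exact barycenters. Free-support approximations still converge when the barycenter is unique, as Nguyen, Ni and Mueller (2026) prove. We have not optimized the constant $0.499$, and the neighborhood in Theorem 1(a) and the number of clouds in Theorem 4 are not explicit. It remains open to describe all marginals that have a finitely supported barycenter, and to decide when the atomless barycenters fill a closed curve and when they live on a Cantor set.

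# Supplementary Materials

## A Proofs

### A.1 Preliminaries

Except in the proof of Proposition 6, we take $d=2$ and write $\theta=\theta(\alpha)=(\cos\alpha,\sin\alpha)$. For $t\in(0,1)$, call $s$ a *cut* of $G$ at $(\alpha,t)$ if

$$
G(\theta\cdot x>s)\le t\le G(\theta\cdot x\ge s).
$$

The cuts form a compact interval. With $\rho_t(z)=z_+-tz$, they are exactly the minimizers in the classical formula (Rockafellar and Uryasev, 2002)

$$
T_G(\alpha,t):=\min_s\int\rho_t(\theta\cdot x-s)\,dG(x)=\int_0^1\big(\mathbf 1\{u>1-t\}-t\big)Q_{\theta\sharp G}(u)\,du .
$$

**Designs.** Translating a marginal only translates the barycenters, so we assume that the marginals are centered. Let $g_{kj}(\alpha)$ be the gaps between consecutive atoms of $\theta\sharp F_k$, and let $t_{kj}(\alpha)$ be the mass above the $j$th gap. Then

$$
Q_{\theta\sharp F_k}(u)=\sum_jg_{kj}\big(\mathbf 1\{u>1-t_{kj}\}-t_{kj}\big).
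$$

Expanding the square in $J$ gives $2J(G)=\text{const}-\mathcal E_\nu(G)$, where

$$
\mathcal E_\nu(G)=2\int T_G\,d\nu-\int|x|^2dG,\qquad \nu(d\alpha,dt)=\frac1\pi\sum_{k,j}\lambda_k\,g_{kj}(\alpha)\,d\alpha\,\delta_{t_{kj}(\alpha)}(dt).
$$

Since $T_G(\alpha,t)=T_G(\alpha+\pi,1-t)$, we may move the mass of $\nu$ at $(\alpha,t)$ to $(\alpha+\pi,1-t)$ whenever $t>1/2$. For the marginals (1) with $t_k<1/2$, the result is

$$
\nu=\frac2\pi\sum_k(\theta\cdot v_k)_+\,d\alpha\,\delta_{t_k}. \tag{3}
$$

More generally, a *design* is a finite nonzero measure $\nu$ on $(\mathbb R/2\pi\mathbb Z)\times I$, where $I\subset(0,1)$ is a compact interval. Its total mass is $|\nu|$, and its barycenters are the maximizers of $\mathcal E_\nu$. Multiplying $\nu$ by a positive constant dilates its barycenters by that constant.

**Certificates.** Let $\bar\nu$ be a compactly supported measure on triples $(\alpha,t,s)$ whose $(\alpha,t)$-marginal is $\nu$. Put

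$$
\Psi(x)=2\int\rho_t(\theta\cdot x-s)\,d\bar\nu-|x|^2,\qquad Z=\arg\max\Psi,\qquad \xi_x=\mathbf 1\{\theta\cdot x>s\}.
$$

For every $G$,

$$
\mathcal E_\nu(G)\le\int\Psi\,dG\le\max\Psi. \tag{4}
$$

We call $\bar\nu$ a *certificate* if $\max\Psi$ equals $V:=\sup\mathcal E_\nu$. It is *deterministic* if $s$ is a function of $(\alpha,t)$. Parts (b) and (c) below are a form of barycenter duality; compare Agueh and Carlier (2011) and Díaz Martín and Murphy (2026, Theorem 2). Part (d) is a form of cyclical monotonicity.

**Lemma 1.**

*(a) If $x\in Z$, then $\theta\cdot x\ne s$ holds $\bar\nu$-a.e., and $x=\int(\xi_x-t)\theta\,d\bar\nu$. In particular, $Z\subset B_{|\nu|}$.*

*(b) A barycenter and a deterministic certificate exist.*

*(c) Given a certificate, $G$ is a barycenter if and only if $G(Z)=1$ and $G(\theta\cdot x>s)=t$ for $\bar\nu$-a.e. $(\alpha,t,s)$.*

*(d) Let $x,x'\in Z$, let $B$ be a measurable set of triples, and put $p=\int_B(\xi_x-\xi_{x'})\theta\,d\bar\nu$. Then $p\cdot(x-x'-p)\ge0$.*

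*Proof.* (a) The function $f=\Psi+|\cdot|^2$ is convex, and $f(y)\le f(x)+2x\cdot(y-x)+|y-x|^2$ for all $y$. Hence its only subgradient at $x$ is $2x$. On the other hand, $2\int(\zeta-t)\theta\,d\bar\nu$ is a subgradient whenever $0\le\zeta\le1$ and $\zeta=\xi_x$ off the set $\{\theta\cdot x=s\}$. Thus $\theta$ integrates to zero over every measurable subset of that set. The set is therefore null, and the formula follows.

(b) Consider $(G,s)\mapsto\int\Psi\,dG$, for distributions $G$ on $B_{|\nu|}$ and functions $s\in L^2(\nu)$ with $|s|\le|\nu|$. Both sets are convex and weakly compact. The map is affine and continuous in $G$, and convex and weakly lower semicontinuous in $s$. Under these conditions the minimax theorem (Sion, 1958) gives $\max_G\min_s=\min_s\max_G$. The inner minimum is $\mathcal E_\nu(G)$, and by (a) the inner maximum is $\max_{\mathbb R^2}\Psi$. Now use (4).

(c) Equality holds throughout (4) exactly when $G(Z)=1$ and $s$ is a.e. a cut of $G$. If $G(Z)=1$, then (a) and Fubini's theorem give $G(\theta\cdot x=s)=0$ a.e.

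(d) For a measurable $\xi$ with values in $\{0,1\}$, put $y=\int(\xi-t)\theta\,d\bar\nu$. Since $\rho_t(z)\ge(\xi-t)z$,

$$
\max\Psi\ge\Psi(y)\ge|y|^2-2\int(\xi-t)s\,d\bar\nu ,
$$

with equality for $\xi_x$ and $\xi_{x'}$. Exchange these two functions on $B$. The sum of the linear terms does not change, so $|x-p|^2+|x'+p|^2\le|x|^2+|x'|^2$. ∎

For two-point clouds, $\nu$ is concentrated on $t=1/2$. With $s=0$ the function $\Psi$ is even, and $(\delta_x+\delta_{-x})/2$ with $x\in Z$ gives equality in (4). This proves the claim about $n=2$ in Section 3.2.

**Lemma 2.** *Let $\nu_n\to\nu$ weakly, with a common interval $I$. Let $G_n$ be barycenters and $\bar\nu_n$ certificates of $\nu_n$. Along a subsequence, $G_n$ converges to a barycenter $G$ of $\nu$, and $\bar\nu_n$ converges to a certificate of $\nu$. Along this subsequence, every neighborhood of $Z$ eventually contains $Z_n$, and limits of cuts of $G_n$ at $(\alpha_n,t_n)\to(\alpha,t)$ are cuts of $G$ at $(\alpha,t)$.*

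*Proof.* By Lemma 1, all supports are uniformly bounded, so convergent subsequences exist. The function $T_G(\alpha,t)$ is jointly continuous for $G$ supported in a fixed ball, and $\Psi_n\to\Psi$ locally uniformly. Hence $\mathcal E_\nu(G)=\lim V_n=\max\Psi$, and (4) shows that $G$ is a barycenter and $\bar\nu$ a certificate. Locally uniform convergence gives the statement about $Z_n$. The portmanteau theorem gives the statement about cuts. ∎

### A.2 Barycenters on a Ring

A design satisfies the *ring condition* with constant $h>0$ if the following hold.

- **(R1)** For some deterministic certificate, each $x\in Z$ either has $|x|>\sqrt2\,h$, or has $|x|<h$ and $\xi_x=0$ a.e.
- **(R2)** Every barycenter has a cut in $(-h,h)$ at $\nu$-a.e. $(\alpha,t)$.

By Lemma 1(a), $Z$ has at most one point of the second kind. We call it the *core*.

Assume the ring condition and fix a barycenter $G$. The open strip between two cuts has mass zero, so it misses the support of $G$. By (R2) and Lemma 1(a), truncating $s$ to $[-h,h]$ changes each $\xi_x$, $x\in\operatorname{supp}G$, only on a null set. We use the truncated $s$ from now on. It is still a.e. a cut of $G$. Lemma 1(d) remains valid on $\operatorname{supp}G$, and by Fubini's theorem a distribution $G'$ on $\operatorname{supp}G$ is a barycenter if and only if

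$$
G'(\theta\cdot x>s)=t\qquad\nu\text{-a.e.} \tag{5}
$$

Let $S$ be the support of $G$ without the core. It is compact, and $m:=G(S)$ is positive by (5).

**Lemma 3.** *No ray starting in $B_h$ contains two points of $S$.*

*Proof.* Suppose that $x,x'\in S$ and that $x$ lies strictly between $o\in B_h$ and $x'$. If $\theta\cdot x>h$ then $\theta\cdot x'>h$, and if $\theta\cdot x<-h$ then $\theta\cdot x'<-h$. Thus $\xi_x=\xi_{x'}$ unless $|\theta\cdot x|\le h$. The directions with $|\theta\cdot x|\le h$ form a set $W\cup(-W)$, where $W$ is a closed arc of length $2\arcsin(h/|x|)<\pi/2$.

Let $\mathcal C$ be the convex cone generated by $W$. Any two of its nonzero vectors have positive inner product. Apply Lemma 1(d) with $B=\{(\xi_x-\xi_{x'})\theta\in W\}$. Then $p\in\mathcal C$ and $x-x'-p\in-\mathcal C$, so one of these vectors is zero. Consequently $x-x'$ is a nonzero vector of $\mathcal C\cup(-\mathcal C)$, and it is orthogonal to no element of $W$.

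However, a unit normal $\theta_0$ of the line through $o,x,x'$ satisfies $|\theta_0\cdot x|=|\theta_0\cdot o|\le h$. Hence $\theta_0$ or $-\theta_0$ belongs to $W$, a contradiction. ∎

**Parametrization by mass.** By Lemma 3, a point of $S$ is determined by its polar angle. Lift the law of this angle under $G|_S$ to a $2\pi$-periodic measure on $\mathbb R$. Normalize its distribution function to vanish at $0-$, and let $\phi$ be the left-continuous inverse. Then $\phi$ is nondecreasing and $\phi(u+m)=\phi(u)+2\pi$. Let $x(u)\in S$ be the point with angle $\phi(u)$. The image of Lebesgue measure on $\mathbb R/m\mathbb Z$ under $x$ is $G|_S$.

For $o\in B_h$, let $\phi_o(u)$ be the argument of $x(u)-o$ that satisfies $|\phi_o(u)-\phi(u)|<\pi/4$. It exists because $|x(u)|>\sqrt2\,h$, and it is continuous in $o$.

Suppose that $\phi(u)<\phi(u')$. Then $\phi_o(u)\ne\phi_o(u')$ for every $o\in B_h$. Otherwise Lemma 3 would give $x(u)=x(u')$, and $\phi(u')-\phi(u)$ would be a positive multiple of $2\pi$ smaller than $\pi/2$. By continuity in $o$, it follows that $\phi_o(u)<\phi_o(u')$. So every $\phi_o$ is nondecreasing, with the same intervals of constancy as $\phi$.

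Given $(\alpha,t)$ with $\alpha\in\mathbb R$, put $o=s(\alpha,t)\theta(\alpha)$. The set

$$
\{u:|\phi_o(u)-\alpha|<\pi/2\}
$$

is an interval, which we call the *cap*. It parametrizes the part of $G|_S$ in $\{\theta\cdot x>s\}$ exactly once. Call $(\alpha,t)$ *good* if the cap has length $t$, and then denote its endpoints by $U(\alpha,t)$ and $U(\alpha,t)+t$. By (5), $\nu$-a.e. pair is good. Also $U(\alpha+2\pi,t)=U(\alpha,t)+m$.

Let $E$ be the set of points at which $\phi$ is not locally constant. It is closed, nonempty and $m$-periodic. The lengths of its complementary intervals are the masses of the atoms of $G|_S$.

**Lemma 4.** *Fix $t$ and an open interval $C$ in which a.e. $\alpha$ is good. Let $\mathcal U$ be the set of values $U(\alpha,t)$ for good $\alpha\in C$, and let $D=(\inf\mathcal U,\sup\mathcal U)$. Then $U(\cdot,t)$ is nondecreasing. For $u\in D$, the points $u$ and $u+t$ both belong to $E$ if $u\in\overline{\mathcal U}$, and neither belongs to $E$ otherwise.*

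*Proof.* Suppose that $u,\beta\in\mathbb R$ and $o,o'\in B_h$ satisfy

$$
\phi_o(u)\le\beta-\tfrac\pi2\le\phi_{o'}(u),\qquad\phi_o(u+t)\le\beta+\tfrac\pi2\le\phi_{o'}(u+t). \tag{6}
$$

Since $|\phi_o-\phi_{o'}|<\pi/2$, these inequalities give, with $\theta=\theta(\beta)$,

$$
\theta\cdot o'\le\theta\cdot x(u)\le\theta\cdot o\le\theta\cdot x(u+t)\le\theta\cdot o'.
$$

All these terms are equal. Hence all four inequalities in (6) are equalities.

Let $\alpha<\alpha'$ be good, with associated points $o,o'$. If $U(\alpha',t)<u<U(\alpha,t)$, then (6) holds with $\beta=\alpha$, and $\phi_{o'}(u)>\beta-\pi/2$. This is impossible, so $U(\cdot,t)$ is nondecreasing.

The endpoints of a cap belong to $E$. As $E$ is closed, $u\in\overline{\mathcal U}$ implies $u,u+t\in E$.

Now let $u\in D\setminus\overline{\mathcal U}$. By monotonicity there are $\beta\in C$ and $\delta>0$ such that $U<u-\delta$ at good angles below $\beta$, and $U>u+\delta$ at good angles above $\beta$. Choose good angles decreasing to $\beta$ whose associated points converge to some $o$. Choose good angles increasing to $\beta$ whose associated points converge to some $o'$. In the limit, (6) holds at every point of $(u-\delta,u+\delta)$. The resulting equalities show that $\phi_o$, and hence $\phi$, is constant near $u$ and near $u+t$. ∎

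Consider now a design

$$
\nu=\sum_kc_k(\alpha)\,d\alpha\,\delta_{t_k},\qquad c_k\ge0,\quad c_k>0\text{ on an open interval }C_k. \tag{7}
$$

Let $D_k$ be the interval that Lemma 4 associates with $t_k$ and $C_k$. Let $\sim$ be the equivalence relation on $\mathbb R/m\mathbb Z$ generated by $u\sim u+t_k$ for $u\in D_k$. Call $G$ *complete* if $u\sim u+t_k$ for all $u$ and all $k$. If there is a single term and $c_1>0$ everywhere, then $D_1=\mathbb R$ and every barycenter is complete.

**Lemma 5.** *Suppose that (7) satisfies the ring condition and that all its barycenters are complete.*

*(a) If some barycenter has an irrational ratio $t_k/m$, then it is the only barycenter, and it has no atom outside the core.*

*(b) If there is no core, the arithmetic dichotomy holds.*

*Proof.* Let $\Gamma$ be the subgroup of $\mathbb R/m\mathbb Z$ generated by the $t_k$. By Lemma 4 and completeness, $E$ is $\Gamma$-invariant.

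(a) Let $G$ have an irrational ratio. Then $\Gamma$ is dense, so $E=\mathbb R$ and $G|_S$ has no atoms. By Lemma 4, the monotone function $U(\cdot,t_k)$ has dense range in $D_k$. It therefore has no jumps, and its range stays dense when a null set of angles is removed.

Let $G'$ be a barycenter with a bounded density with respect to $G$, and let $w(u)$ be the value of this density at $x(u)$. By (5) and continuity,

$$
\int_u^{u+t_k}w=t_k\qquad\text{for all }u\in D_k .
$$

Differentiating gives $w(u+t_k)=w(u)$ a.e. on $D_k$. Discard the countably many $\Gamma$-translates of the exceptional sets. Completeness then shows that $w$ is a.e. invariant under an irrational rotation, so it is a.e. constant. The displayed identity gives $w=1$. Since the core is at most one point, $G'=G$.

For an arbitrary barycenter $G'$, choose a proper mixture of $G$ and $G'$ whose ratio $t_k/m$ is still irrational. This is possible because $m$ is affine along the mixture. Both $G$ and $G'$ have bounded densities with respect to the mixture, so both equal it.

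(b) Here $m=1$, and (a) covers the irrational case. In the rational case $\Gamma=q^{-1}\mathbb Z/\mathbb Z$. The complementary intervals of $E$ have length at most $1/q$, so all atoms have mass at most $1/q$. Put

$$
G_u=\frac1q\sum_{j=0}^{q-1}\delta_{x(u+j/q)} .
$$

For a.e. $u$, a given cap of length $t_k$ contains exactly $qt_k$ points of $u+q^{-1}\mathbb Z$. By Fubini's theorem, $G_u$ satisfies (5) for a.e. $u$. Such a $G_u$ is a barycenter. Its atoms have mass at most $1/q$, so its $q$ points are distinct. ∎

For the design (3), each $C_k$ is only a half-circle. The next two lemmas are used to verify completeness in that case.

**Lemma 6.** *Let $m=1$, let $0<\eta<1/2$, and suppose that $(1-\eta)/2\le t_k<1/2$ for all $k$. Suppose that every $D_k$ has length greater than $\eta$, and that every closed arc of length $\eta$ lies in some $D_k$, modulo one. Then $G$ is complete.*

*Proof.* For $|\delta|\le\eta$, let $P_\delta=\{u:u\sim u+\delta\}$. We first show that if $P_\delta$ contains a closed arc of length $\eta$, then it is the whole circle.

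Given $u$, choose $j$ with $u,u+\delta\in D_j$. Then $u\in P_\delta$ if and only if $u+t_j\in P_\delta$. Replace $u$ by $u+t_j$ and repeat. Every two steps move the point backwards by at least $\min_k(1-2t_k)>0$ and at most $\eta$. The point therefore reaches the given arc, which proves the claim.

Suppose that $D_k\cap D_l$ contains a closed arc $A$ of length $\eta$. Then $A+t_k\subset P_{t_l-t_k}$, so $u+t_k\sim u+t_l$ for every $u$. The sets $\{u:[u,u+\eta]\subset D_k\}$ are open, nonempty and cover the circle. By connectedness, any two indices are joined by a chain of pairs $(k,l)$ of the preceding kind. Hence $u+t_k\sim u+t_l$ for all $u,k,l$.

Finally, each $u$ lies in some $D_k$, so $u\sim u+t_k\sim u+t_l$ for every $l$. ∎

**Lemma 7.** *Let $\nu_n\to\nu$ weakly, with a common interval $I$. Suppose that $\nu$ has a unique barycenter $G$, that $G$ has no atoms, and that all its cuts at levels in $I$ lie in $(-h,h)$. Suppose also that every certificate of $\nu$ has $Z\subset\{|x|>\sqrt2\,h\}$.*

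*Then, for large $n$, $\nu_n$ satisfies the ring condition with constant $h$ and has no core. The left endpoint $U_G(\alpha,t)$ of the cap does not depend on the cut used, and is continuous on $\mathbb R\times I$. Moreover, $U_{G_n}-U_G\to0$ uniformly over the barycenters $G_n$ of $\nu_n$ and their good pairs.*

*Proof.* The first assertion follows from Lemma 2 by a subsequence argument.

The design $\nu$ also satisfies the ring condition. By Lemma 3, every ray from $B_h$ is $G$-null. Thus each cut at $(\alpha,t)$ gives a cap of length $t$. Two such caps are nested, so they have the same endpoints.

For $|x|>\sqrt2\,h$, take the polar angle of $x$ in $[0,2\pi)$, and let $\phi_o(x)$ be the argument of $x-o$ within $\pi/4$ of it. Counting the lifts that precede the cap gives

$$
U_G(\alpha,t)=\int\Big(1+\Big\lfloor\frac{\alpha-\pi/2-\phi_o(x)}{2\pi}\Big\rfloor\Big)\,dG(x),\qquad o=s\,\theta(\alpha),
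$$

and the same formula holds for $G_n$. For $\alpha\in[0,2\pi]$, the integrand is bounded. It is jointly continuous in $(\alpha,s,x)$ unless $x$ lies on the positive horizontal axis or on the ray from $o$ in direction $\alpha-\pi/2$. Both rays are $G$-null. Hence the integrals converge whenever $G_n\to G$ and $(\alpha_n,s_n)\to(\alpha,s)$. Since limits of cuts are cuts, compactness gives both the continuity and the uniform convergence. ∎

### A.3 Symmetric Designs

**Lemma 8.** *Let $\ell\in\{2,3\}$, $t\in[0.499,0.5)$ and*

$$
\nu=c(\alpha)\,d\alpha\,\delta_t,\qquad c(\alpha)=\frac\pi{2\ell}\sum_{j=0}^{\ell-1}|\cos(\alpha-j\pi/\ell)| .
$$

*All barycenters lie in $B_{2.02}$. The ring condition holds without a core, with $h=0.7$ for $\ell=2$ and $h=1.01$ for $\ell=3$.*

*For $\ell=3$, every certificate has $Z\subset\{|x|>1.44\}$. Moreover, a barycenter invariant under rotation by $\pi/3$ has all its cuts at levels in $[0.45,0.5]$ inside $(-h,h)$.*

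*Proof.* The Fourier series of $|\cos|$ gives

$$
c(\alpha)=1+2\sum_{j\ge1}\frac{(-1)^{\ell j+1}\cos(2\ell j\alpha)}{4\ell^2j^2-1}.
$$

Thus $\int c=2\pi$, $\int c\,\theta=0$ and $\int c\,(\theta\cdot x)^2=\pi|x|^2$. For $x=r\theta(\beta)$,

$$
N(x):=\int|\theta\cdot x|\,c\,d\alpha=4r\Big(1+2\sum_{j\ge1}\frac{\cos(2\ell j\beta)}{(4\ell^2j^2-1)^2}\Big).
$$

Since $4\ell^2j^2-1\ge(4\ell^2-1)j^2$, we get $2R_-r\le N(x)\le2R_+r$, where $R_\pm=2\pm4\zeta(4)/(4\ell^2-1)^2$. These constants satisfy the following bounds.

| | $R_-$ | $R_+$ | $R_+^2$ |
|---|---|---|---|
| $\ell=2$ | $>1.9807$ | $<2.02$ | $<4.0774$ |
| $\ell=3$ | $>1.9964$ | $<2.004$ | $<4.01416$ |

Take any certificate, and put

$$
H(x)=\int|\theta\cdot x-s|\,d\bar\nu-|x|^2,\qquad\sigma^2=\frac1{2\pi}\int s^2d\bar\nu,\qquad\Lambda=\int|s|\,d\bar\nu\le2\pi\sigma .
$$

Since $2\rho_t(z)=|z|+(1-2t)z$, we have $\Psi=H-(1-2t)\int s\,d\bar\nu$. Hence $Z=\arg\max H$.

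For $x\in Z$, Lemma 1(a) gives $2|x|^2=\int\operatorname{sgn}(\theta\cdot x-s)\,\theta\cdot x\,d\bar\nu$. The integrand differs from $|\theta\cdot x|$ only when $|\theta\cdot x|\le|s|$. Therefore

$$
N(x)-2\Lambda\le2|x|^2\le N(x). \tag{8}
$$

In particular $Z\subset B_{R_+}$, and so $|s|\le R_+$ a.e.

The function $g(s)=(2\pi)^{-1}\int_0^{2\pi}|2\cos\beta-s|\,d\beta$ is even. It has $g(0)=4/\pi$, satisfies $g''\ge1/\pi$ on $(-2,2)$, and equals $|s|$ outside that interval. Thus $g(s)\ge4/\pi+s^2/(2\pi)$ for $|s|\le2.02$. Averaging $H$ over the circle $|x|=2$ gives $\max H\ge4+\sigma^2$. On the other hand, (4) with $s=0$ gives $V\le R_+^2$. As $1-2t\le0.002$,

$$
4+\sigma^2\le\max H\le R_+^2+0.0126\,\sigma . \tag{9}
$$

*The case $\ell=3$.* By (9), $\sigma<0.127$, so $\Lambda<0.8$. For $r=|x|\le1$ we have $H(x)\le2R_+r+0.8-r^2<4$. Hence $r>1$ on $Z$. By (8), $r^2-1.9964\,r+0.8>0$ on $Z$. This polynomial is negative at $1$ and at $1.44$, so $r>1.44>\sqrt2\,h$. This proves (R1).

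Let $G$ be a barycenter invariant under rotation by $\pi/3$; one exists by averaging. For $s>R_+/2$, the half-plane $\{\theta\cdot x\ge s\}$ contains at most two of the six rotations of any point of $B_{R_+}$. It therefore has mass at most $1/3$. Applying this to $\theta$ and $-\theta$ shows that all cuts of $G$ at levels in $[0.45,0.5]$ satisfy $|s|\le R_+/2<h$. A deterministic certificate is a.e. a cut of $G$ and of every other barycenter. This proves (R2).

*The case $\ell=2$.* By (9), $\sigma<0.29$ and $\max H<4.082$. By convexity we may average a deterministic certificate with its shift by $\pi$, and so assume that $s(\alpha+\pi)=s(\alpha)$. Then $\int c\,s\,\theta=0$, and the Cauchy–Schwarz inequality gives

$$
H(x)\le2\pi\sqrt{r^2/2+0.29^2}-r^2 .
$$

The right side increases on $[0,1]$ and is below $3.81$ at $r=1$. Hence $Z\subset\{|x|>1\}$, and $1>\sqrt2\,h$. This proves (R1).

Pairing $\alpha$ with $\alpha+\pi$ gives $H(x)=N(x)-|x|^2+\int(|s|-|\theta\cdot x|)_+\,c\,d\alpha$. For $|x|=2$, it follows that

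$$
\int(|s|-|\theta\cdot x|)_+\,c\,d\alpha\le4.082-(4R_--4)<0.16 . \tag{10}
$$

Suppose that a barycenter has no cut in $(-0.7,0.7)$ at $\alpha_0$. The endpoints of its interval of cuts are $R_+$-Lipschitz in $\alpha$. Hence $|s(\alpha_0+\beta)|\ge0.7-2.02|\beta|$ a.e. For $x=2\theta(\alpha_0+\pi/2)$, we have $|\theta(\alpha_0+\beta)\cdot x|\le2|\beta|$. Since $c\ge\pi/4$, the angles near $\alpha_0$ and $\alpha_0+\pi$ contribute at least

$$
2\cdot\frac\pi4\cdot\frac{0.7^2}{4.02}>0.19
$$

to (10). This contradiction proves (R2). ∎

Let $a^*$ be the unique root of $\tan a=2a$ in $(0,\pi/2)$. Direct evaluation gives $\pi/3<a^*<3\pi/8$. The ratio $a^*/\pi$ is irrational, since otherwise $\tan a^*$ would be algebraic and $2a^*$ transcendental.

**Lemma 9.** *Let $\nu=d\alpha\otimes\tau$, where $\tau$ is a probability measure.*

*(a) Suppose that $\tau$ has infinite support contained in $[3/8,1/2]$, and put $r_0=2\int\sin(\pi t)\,d\tau$. The unique barycenter is uniform on the circle of radius $r_0$. Every certificate has this circle as its set $Z$.*

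*(b) Suppose that $\tau=\delta_t$ with $t\le1/3$, and put $r_0=2\sin a^*$. The unique barycenter has mass $m_0=\pi t/a^*<1$ spread uniformly on the circle of radius $r_0$, and the remaining mass at the origin. Every certificate has $Z$ equal to the union of this circle and the origin.*

*Proof.* For $a\in(\pi/4,\pi/2]$, define

$$
\psi_a(r)=2\int_0^{2\pi}(r\cos\alpha-r_0\cos a)_+\,d\alpha-\frac{2\sin a}{r_0}\,r^2 .
$$

With $y=r^2/r_0^2$, we have

$$
\psi_a'(r)=4\big\{(1-y^{-1}\cos^2a)_+^{1/2}-y^{1/2}\sin a\big\}.
$$

This is positive for $\cot^2a<y<1$, and negative for $0<y<\cot^2a$ and for $y>1$. Moreover,

$$
\psi_a(0)=0,\qquad\psi_a(r_0)=2r_0(\sin a-2a\cos a).
$$

Thus $\psi_a$ is maximal only at $r_0$ if $a>a^*$, and exactly at $0$ and $r_0$ if $a=a^*$.

In (a), take $s=r_0\cos\pi t$. Then $\Psi(x)=\text{const}+\int\psi_{\pi t}(|x|)\,d\tau$. In (b), take $s=r_0\cos a^*$. Then $\Psi(x)=\text{const}+\psi_{a^*}(|x|)$. In each case the stated distribution is supported on $Z$ and has $s$ as its only cut. Equality holds in (4), so it is a barycenter and $s$ is a certificate. By Lemma 1(c), there is no other certificate.

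Let $\mu$ be the angular measure of the part of any barycenter on the circle. By Lemma 1(c), $\mu((\alpha-a,\alpha+a))=t$ for $\nu$-a.e. $(\alpha,t)$, where $a=\pi t$ in (a) and $a=a^*$ in (b). Taking Fourier coefficients in $\alpha$ determines the total mass of $\mu$ and gives $\hat\mu(j)\sin(ja)=0$ for $j\ne0$. The infinite support of $\tau$ in (a), or the irrationality of $a^*/\pi$ in (b), forces $\hat\mu(j)=0$. Hence $\mu$ is uniform. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1(a).* Suppose that no $\epsilon$ works, and take counterexamples with $\epsilon\to0$. After a fixed rotation and scaling, their designs (3) converge to the design of Lemma 8 with $\ell=3$ and $t=t_0$.

By Lemmas 8 and 5, the limit has a unique barycenter $G$, which has no atoms. By uniqueness, $G$ is invariant under rotation by $\pi/3$. Hence Lemma 7 applies with $I=[0.45,0.5]$ and $h=1.01$, and

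$$
U_G(\alpha+\pi/3,t_0)=U_G(\alpha,t_0)+1/6 .
$$

Let $\beta_k$ be the angle of $v_k$, so that $C_k=(\beta_k-\pi/2,\beta_k+\pi/2)$. By Lemma 7, uniformly over $k$ and over barycenters,

$$
D_k\supset\big(U_G(\beta_k-\tfrac\pi2,t_k)+o(1),\ U_G(\beta_k+\tfrac\pi2,t_k)-o(1)\big). \tag{11}
$$

For the three groups of indices, these intervals converge to three arcs of length $1/2$, shifted from one another by $1/3$. Consecutive arcs overlap in length $1/6$. Thus Lemma 6 eventually applies with $\eta=1/8$, and every barycenter is complete. Lemma 5(b) gives the dichotomy, a contradiction. ∎

*Proof of Theorem 1(b).* Let $\tau$ be the limiting law of the frequencies. The integral of a continuous function against (3) is an average of independent variables with bounded variances. Apply the strong law of large numbers to a countable dense set of such functions. Almost surely, the designs converge to a positive multiple of $d\alpha\otimes\tau$. We rescale so that the multiple is one.

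The barycenter $G$ of Lemma 9(a) has cuts $r_0\cos\pi t\in[0,r_0/2)$ for $t\in I=[3/8,1/2]$. Hence Lemma 7 applies with $h=r_0/2$, and

$$
U_G(\alpha,t)=\frac{\alpha}{2\pi}-\frac t2 .
$$

By (11), $D_k$ contains an arc of length $1/2-o(1)$ centered at $\beta_k/(2\pi)-t_k/2$. These centers are independent and uniform modulo one, so they are almost surely dense. For large $K$, Lemma 6 applies with $\eta=1/4$. Lemma 5(b) completes the proof. ∎

*Proof of Theorem 2.* The projection of $F_{k,t}$ has two gaps of length $|\theta\cdot e_k|$, at levels $t$ and $1-t$. The design is therefore

$$
\pi^{-1}(|\cos\alpha|+|\sin\alpha|)\,d\alpha\,\delta_t,
$$

which is $4/\pi^2$ times the design of Lemma 8 with $\ell=2$. It has a single level and a positive density, so every barycenter is complete. Lemma 5(b) gives the dichotomy. Lemma 8 also shows that all barycenters avoid the origin and lie in the ball of radius $2.02\cdot4/\pi^2<1$. ∎

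### A.5 Proofs of Corollary 3 and Theorem 4

For clouds of fixed sizes, the levels $j/n_k$ are fixed and the gaps depend continuously on the points. A weak limit of distributions with at most $M$ support points has at most $M$ support points. By Lemma 2, it follows that *having no barycenter with at most $M$ support points is an open condition on the clouds.*

*Proof of Corollary 3.* Fix $t_0$ and $\epsilon<1/2-t_0$ as in Theorem 1(a), and let $n_0=1/\epsilon$. Choose integers $j_k$ with $|j_k/n_k-t_0|<\epsilon$. Let the $k$th cloud have $j_k$ points at $A_k$ and the others at the origin. Choose the $A_k$ along $z_1,z_2,z_3$ so that the conditions of Theorem 1(a) hold. The least common denominator of the frequencies is $n_1\cdots n_K$, so every barycenter has at least that many support points. Openness completes the proof. ∎

*Proof of Theorem 4.* Start with a cloud that has $n-1$ points at one location and one point at another. For $n=3$ we may instead start with an equilateral triangle. In either case the design is $c_1(\alpha)\,d\alpha\,\delta_t$, where $t=1/n$ and $c_1\ge0$ is continuous. Scale the cloud so that $c_1$ has mean one.

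The $K$ rotations of this cloud by multiples of $2\pi/K$, with equal weights, have a design $\nu_K$ whose density tends uniformly to one. For real $\sigma\in[K,K+1]$, let $\nu_\sigma$ interpolate linearly between $\nu_K$ and $\nu_{K+1}$. Each $\nu_\sigma$ is the design of finitely many weighted clouds, and $\nu_\sigma\to d\alpha\,\delta_t$ as $\sigma\to\infty$.

Apply Lemmas 2 and 9(b). All barycenters converge to the one described in Lemma 9(b). Their cuts at level $t$ converge uniformly to $r_0\cos a^*\in(0,r_0/2)$. The sets $Z$ approach the union of the origin and the circle of radius $r_0$, and points near the origin have $\xi_x=0$.

Hence there is $\sigma_0$ such that, for all $\sigma\ge\sigma_0$, the density is positive and the ring condition holds with $h=r_0/2$. Since $8/3<\pi/a^*<3$, we may also assume that every barycenter $G$ satisfies

$$
\frac8{3n}<m(G)=G(|x|>h)<1 .
$$

Suppose that $t/m(G)$ is rational for every barycenter of every $\nu_\sigma$ with $\sigma\ge\sigma_0$. For fixed $\sigma$, the barycenters form a convex set on which $m$ is affine. Thus $m$ depends only on $\sigma$. No barycenter charges the circle $|x|=h$, so $m(\sigma)$ is continuous by Lemma 2. It takes only countably many values and is therefore constant. It must then equal its limit $m_0$. But $t/m_0=a^*/\pi$ is irrational, a contradiction.

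Some barycenter therefore has irrational $t/m$. By Lemma 5(a), it is unique and has no atom outside the core, which has mass $1-m>0$. The last assertion of the theorem follows from openness. ∎

### A.6 Proofs of Corollary 5 and Proposition 6

*Proof of Corollary 5.* Let $r\in(0.499,0.5)$ be rational with odd denominator $q$ in lowest terms. By Theorem 2 and its proof, some barycenter at $r$ is uniform on $q$ points, none of which is the origin. It differs from its reflection through the origin, which is also a barycenter. Let $\delta_r>0$ be the $\mathrm{SW}_2$ distance between the two.

Choose $0<\epsilon_{r,j}<1/j$ with $j\,\omega(\sqrt{\epsilon_{r,j}})<\delta_r/2$. The sets

$$
O_j=\bigcup_r(r-\epsilon_{r,j},\,r+\epsilon_{r,j})
$$

are open and dense in $(0.499,0.5)$. By Baire's theorem, the irrational points of $\bigcap_jO_j$ are dense.

Let $t$ be such a point. For each $j$, choose $t_j=r$ with $|t-r|<\epsilon_{r,j}$. One of the two barycenters at $r$ has distance at least $\delta_r/2$ from $\bar F_t$; call it $G_j$. Since $\mathrm{SW}_2^2(F_{k,t},F_{k,r})=|t-r|$, the required inequality follows. ∎

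*Proof of Proposition 6.* Center the marginals and identify their plane with $\mathbb R^2\times\{0\}$. By homogeneity, $d\cdot\mathrm{SW}_2^2$ is obtained by projecting on a standard Gaussian vector in place of a uniform direction. Write this vector as $(\chi\theta(\alpha),g')$, where $\chi$, $\alpha$ and $g'$ are independent and $\mathbb E\chi^2=2$. The expansion in Section A.1 gives $d\cdot J(G)=\text{const}-\mathcal E^{(d)}(G)$, where

$$
\mathcal E^{(d)}(G)=\int\mathbb E\Big[\chi^2\min_s\int\rho_t\big(\theta\cdot x+\chi^{-1}g'\cdot x'-s\big)\,dG(x,x')\Big]d\nu-\int(|x|^2+|x'|^2)\,dG .
$$

For planar $G$, this equals $\mathcal E_\nu(G)$.

Let $\tilde\chi$ have the law of $\chi$ reweighted by $\chi^2/2$, and let $\gamma\sim\mathcal N(0,I_2)$ be independent of it. Put $Y=\gamma/\tilde\chi$. Then $Y$ is centered and has full support, and $\mathbb E|Y|^2=2\,\mathbb E\tilde\chi^{-2}=1$. For every $\theta$, the variable $|x'|\,\theta\cdot Y$ has the law of $\tilde\chi^{-1}g'\cdot x'$.

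Substitute a deterministic planar certificate for the minimizing $s$. This yields

$$
\mathcal E^{(d)}(G)\le\int\mathbb E\,\Psi(x+|x'|Y)\,dG(x,x').
$$

The integrand is at most $V$. It is strictly smaller when $x'\ne0$, because $Z$ is compact and $Y$ has full support. Planar barycenters attain $V$. Hence every maximizer is planar, and the maximizers are exactly those of $\mathcal E_\nu$. ∎
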